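\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cpl}{\textup{Cpl}}
\newcommand{\id}{\textup{id}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{Measurable Universality in Optimal Transport\\ by Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Toneian's theorem that every parametrized
Borel minimization problem on an uncountable Polish space is an optimal
transport problem with equal marginals. A competitor is encoded by the
positions at which two sequences of fair coin tosses differ, and it is
recovered by taking a limit. The proof does not need the Borel isomorphism
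theorem, and takes about a page from the definition of a Polish space.

The same couplings give an explicit cost, the indicator of an $F_\sigma$
set, whose transport value is not a Borel function of the marginals.
\end{abstract}

\section{Introduction}

We revisit the representation of minimization problems by optimal
transport. Toneian \cite{To26} showed that any Borel minimization problem
with a parameter can be written as a transport problem in which the cost
is fixed and the parameter enters only through the marginals. Our purpose
is to prove this directly from separability, completeness and basic
measure theory.

Given a Polish space $X$, let $\PP(X)$ be its set of Borel probability
measures with the weak topology. For $\mu,\nu\in\PP(X)$, let
$\cpl(\mu,\nu)$ consist of the measures in $\PP(X\times X)$ with marginals
$\mu$ and $\nu$. A Borel cost $c:X\times X\to[0,\infty]$ has transport
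value
\[
  V_c(\mu,\nu):=\inf_{\pi\in\cpl(\mu,\nu)}\int c\,d\pi .
\]
The result in question is \cite[Theorem~1.1]{To26}.

\begin{theorem}[Measurable universality]\label{thm:main}
Let $M$ be an uncountable Polish space. One can choose $\mu\in\PP(M)$ and
a Borel map $D:M\times M\to M$ so that the following holds whenever $P$ is
Polish, $g:P\times M\to[0,\infty]$ is Borel and
$G(p):=\inf_{z\in M}g(p,z)$.
\begin{enumerate}
\item[(i)] For all $p\in P$,
\[
  G(p)=\inf_{\pi\in\cpl(\mu,\mu)}\int g\bigl(p,D(x,y)\bigr)\,\pi(dx,dy).
\]
\item[(ii)] The map $p\mapsto\eta_p:=\delta_p\otimes\mu$ is continuous,
and some Borel cost $\tilde c$ on $(P\times M)^2$, bounded if $g$ is
bounded, satisfies $G(p)=V_{\tilde c}(\eta_p,\eta_p)$ for all $p\in P$.
\end{enumerate}
\end{theorem}

Here is the construction. Let $\mu$ be fair coin tossing on a Cantor set
in $M$, and let $(a_n)$ be a sequence that clusters at every point of $M$.
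Put
\begin{equation}\label{eq:idea}
  D(x,y):=\lim a_n\quad\text{along the set }\{n:x_n\neq y_n\}
\end{equation}
whenever this makes sense. To realize a point $z$, pick a subsequence of
$(a_n)$ converging to $z$ and turn over the coins with those indices. The
coins remain fair, and \eqref{eq:idea} returns $z$.
Section~\ref{sec:main} gives the details. The classical fact that $M$
contains a Cantor set is proved in the Appendix, so that the proof of
Theorem~\ref{thm:main} rests on no citation.

Turning over coins also gives a direct proof that transport values can
fail to be Borel.

\begin{theorem}[A non-Borel transport value]\label{thm:nonborel}
If $X$ is an uncountable Polish space, then the indicator $c$ of some
$F_\sigma$ subset of $X\times X$ makes $\nu\mapsto V_c(\nu,\nu)$ a
non-Borel function on $\PP(X)$.
\end{theorem}

With a Borel set in place of an $F_\sigma$ set, this is
\cite[Theorem~2.3]{To26}. With a $G_\delta$ set it is false
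(Remark~\ref{rem:sharp}). Theorem~\ref{thm:nonborel} is proved in
Section~\ref{sec:nonborel} and plays no part in the proof of
Theorem~\ref{thm:main}.

Toneian \cite[Theorem~2.1]{To26} treats $M=[0,1)$ by translation modulo
one, and then carries the measure, the cost and the couplings over to a
general $M$ by the Borel isomorphism theorem \cite[Theorem~15.6]{Ke95}.
That argument is short once the isomorphism theorem is granted. The usual
proof of the latter has three parts: an embedding of $\{0,1\}^\N$ in $M$,
a Borel isomorphism of $M$ onto a Borel subset of $\{0,1\}^\N$, and a
Borel Schr\"oder--Bernstein argument (see also Rao and Srivastava
\cite{RaSr94}). We use only the first part. The other two, and the
transfer step, are replaced by \eqref{eq:idea}. This is possible because a
point may have many codes and $\mu$ may live on a small part of $M$, so no
bijection is called for. The plan of realizing each competitor by a
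coupling is Toneian's, and so is the deduction of (i) and (ii) from it,
which we repeat in full.

The two devices combined in \eqref{eq:idea} are old. Hiding a binary
sequence in the difference of two fair ones is the one-time pad of Vernam
\cite{Ve26} and Shannon \cite{Sh49}. Chor and Kushilevitz \cite{ChKu93}
use addition modulo one in the same way to share a real secret (see
\cite[Scheme~3.1]{DiCs13}), and they prove that secret sharing is
impossible over countably infinite domains; Remark~\ref{rem:necessary} is
a variant of that obstruction. Naming points by subsequences of a dense
sequence is the textbook way to bound the cardinality of a separable
metric space.

\section{Measurable Universality by Coin Tossing}\label{sec:main}

We first construct $\mu$, $D$ and one coupling for each competitor.
Throughout, $\N=\{0,1,2,\dots\}$.

\begin{theorem}\label{thm:couplings}
On every uncountable Polish space $M$ there are $\mu\in\PP(M)$ and a Borel
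map $D:M\times M\to M$ such that, for each $z\in M$, some
$\pi_z\in\cpl(\mu,\mu)$ is concentrated on $\{D=z\}$.
\end{theorem}

\begin{proof}
Identify a compact set $K\subseteq M$ with $\{0,1\}^\N$
(Lemma~\ref{lem:cantor}). Let $\mu$ be the law on $K$ under which the
digits $x_0,x_1,\dots$ are independent and fair. Let $(a_n)_{n\in\N}$ list
a countable dense subset of $M$, each point infinitely often.

For $x,y\in K$ put $D_n(x,y):=a_k$, where $k$ is the largest index
$k\le n$ with $x_k\neq y_k$, and $k=0$ if there is none. Each $D_n$
depends on finitely many digits and is therefore continuous. For a
complete compatible metric $d$, the Cauchy criterion shows that $(D_n)$
converges exactly on the Borel set
\[
  L:=\bigcap_{j\ge1}\ \bigcup_{m}\ \bigcap_{n\ge m}
     \bigl\{d(D_n,D_m)\le 1/j\bigr\}\subseteq K\times K .
\]
Thus $D:=\lim_n D_n$ on $L$ and $D:=a_0$ off $L$ define a Borel map on
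$M\times M$.

Given $z\in M$, choose $n_1<n_2<\cdots$ with $a_{n_j}\to z$, and let
$\tau:K\to K$ flip the digits at the positions $n_1,n_2,\dots$. The digits
of $\tau(x)$ are again independent and fair, so
$\pi_z:=(\id,\tau)_\#\mu$ belongs to $\cpl(\mu,\mu)$. For every $x\in K$,
\[
  D\bigl(x,\tau(x)\bigr)=\lim_{j\to\infty}a_{n_j}=z. \qedhere
\]
\end{proof}

Both representations follow at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu$ and $D$ from Theorem~\ref{thm:couplings}. The integrand in (i)
is everywhere at least $G(p)$, and its integral against $\pi_z$ is
$g(p,z)$. Taking the infimum over $z$ proves (i).

For (ii), put $\tilde c\bigl((p,x),(q,y)\bigr):=g\bigl(p,D(x,y)\bigr)$.
This cost is Borel and takes only values of $g$. The couplings of $\eta_p$
with itself are the images of the elements of $\cpl(\mu,\mu)$ under
$(x,y)\mapsto((p,x),(p,y))$, so (i) says that
$V_{\tilde c}(\eta_p,\eta_p)=G(p)$. Finally, for bounded continuous $f$ on
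$P\times M$, dominated convergence shows that
$\int f\,d\eta_p=\int f(p,x)\,\mu(dx)$ is continuous in $p$.
\end{proof}

\begin{remark}\label{rem:necessary}
Some form of Lemma~\ref{lem:cantor} is unavoidable, since
Theorem~\ref{thm:main} itself implies that $M$ has a nonempty perfect
subset. Let $\mu$ and $D$ be any pair as in that theorem. Applying (i) to
the objective that is $0$ at $z$ and $\infty$ elsewhere gives a coupling
$\pi_z$ concentrated on $\{D=z\}$. Hence, for all $b,z\in M$,
\[
  \mu\bigl(\{y:D(b,y)=z\}\bigr)\ge\pi_z(\{b\}\times M)=\mu(\{b\}).
\]
For fixed $b$, the infinitely many sets on the left are disjoint, so
$\mu(\{b\})=0$. The support of $\mu$ therefore has no isolated points.
\end{remark}

\section{An Explicit Non-Borel Transport Value}\label{sec:nonborel}

Let $S$ be the countable set of finite sequences of natural numbers,
ordered by extension. A \emph{chain} is a linearly ordered subset of $S$,
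and a \emph{tree} is a subset closed under initial segments. The trees
form a closed subspace of $\{0,1\}^S$. We use the standard example of a
non-Borel set: the trees that contain an infinite chain, called
ill-founded, do not form a Borel subset of this space
\cite[Theorem~27.1]{Ke95}.

\begin{proof}[Proof of Theorem~\ref{thm:nonborel}]
By Lemma~\ref{lem:cantor}, identify a compact set $K\subseteq X$ with
$\{0,1\}^S$, and let $\mu$ be fair coin tossing on $K$. Put
\[
  H:=\bigl\{(x,y)\in K\times K:\ \{s:x_s\neq y_s\}
       \text{ is an infinite chain}\bigr\},\qquad c:=1-\ind{H}.
\]
Being a chain is a closed condition, and having at least $n$ elements is
an open condition. So $H$ is a $G_\delta$ subset of the closed set
$K\times K$, and its complement in $X\times X$ is $F_\sigma$.

For a tree $T$, let $\mu_T$ be the image of $\mu$ under the map that sets
all digits outside $T$ to zero. By dominated convergence, $T\mapsto\mu_T$
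is continuous. If $T$ contains an infinite chain, then flipping the digits
on that chain preserves $\mu_T$ and gives a coupling of cost $0$. If it
does not, then every coupling of $\mu_T$ with itself has cost $1$, because
$\{s:x_s\neq y_s\}\subseteq T$ almost surely. The preimage of
$\{\nu:V_c(\nu,\nu)=0\}$ under the continuous map $T\mapsto\mu_T$ is thus
the set of ill-founded trees, which is not Borel.
\end{proof}

\begin{remark}\label{rem:sharp}
The indicator of a $G_\delta$ set $B$ always has a Borel transport value.
Write $B=\bigcap_n U_n$ with $U_n$ open and decreasing. Exchanging two
infima gives $V_{\ind{B}}=\inf_n V_{\ind{U_n}}$. Each $V_{\ind{U_n}}$ is
lower semicontinuous by the usual compactness argument: along a convergent
sequence of marginals, nearly optimal plans are tight, their limit points
couple the limiting marginals, and $\pi\mapsto\pi(U_n)$ is lower
semicontinuous.
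\end{remark}

\section{Appendix}

We recall the classical construction of a Cantor set from condensation
points; compare \cite[Section~6]{Ke95}.

\begin{lemma}\label{lem:cantor}
Every uncountable Polish space $M$ has a subset homeomorphic to
$\{0,1\}^\N$.
\end{lemma}

\begin{proof}
Fix a complete compatible metric and a countable base, and let
$F\subseteq M$ be closed and uncountable. The basic open sets that meet
$F$ in a countable set cover only countably many points of $F$. Choose two
of the remaining points of $F$ and intersect $F$ with small closed balls
around them. This gives two disjoint uncountable closed subsets of $F$ of
arbitrarily small diameter.

Starting from $F_\emptyset=M$, we obtain uncountable closed sets $F_s$,
indexed by finite binary words, such that $F_{s0}$ and $F_{s1}$ are
disjoint subsets of $F_s$ of diameter at most $2^{-|s|}$. By completeness,
the sets indexed by the initial segments of $\omega\in\{0,1\}^\N$ have
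exactly one common point $h(\omega)$. The map $h$ is injective by
disjointness and continuous by the bound on the diameters. Since
$\{0,1\}^\N$ is compact, $h$ is a homeomorphism onto its image.
\end{proof}

\end{document}
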